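# Estimating Correlated Concurrent Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the parameter multiset of $k$ Bernoulli or Poisson processes that are independent over time but may depend on one another. For every bound on the decay of their sorted pairwise correlations, every bound $S$ on the sum of the parameters, and every observation time, we determine the minimax $L_1$ error up to absolute constants. When the mean number of events per process is at most $k^{0.1}$, the rate for independent processes survives correlations of order $1/\log k$ between all pairs. In the Bernoulli model it also survives arbitrary dependence, provided at most $k^{0.9}$ processes are active at a time.**

The upper bound uses only means and covariances. As a consequence, the probability multiset of a stationary source with $k$ symbols and uniform mixing time at most $\tau$ can be estimated to within $\epsilon$ from one trajectory of length $\Theta(\tau k/(\epsilon^2\log k))$, for large $k$ and small $\epsilon\ge k^{-0.9}$. Profile maximum likelihood (PML) is not equally robust. With $n$ instants, $n$ large and even, correlations at most $1/n$, and $k\to\infty$, its error per process can be $\Omega(1/\sqrt{n\log n})$, while the minimax error is $\Theta(1/n)$.

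## I. Introduction

The users of a service react to the same news, suffer the same outages, and contact one another. Acharya, Das, Jafarpour, Orlitsky and Pan [1] asked how well the multiset of the users' activity rates can be estimated. Assuming independent users, they showed that this can be done even when the number of users exceeds the number of observed events by a logarithmic factor.

The estimators that gain this factor rely on delicate cancellations, so one may suspect that the gain disappears once the users interact. We determine how much of it remains.

### A. Notation and problem definition

Logarithms are natural, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

In the *Bernoulli model*, we observe $n$ independent copies of a random vector $(X_1,\ldots,X_k)\in\{0,1\}^k$. In the *Poisson model*, we observe for time $t$ a $k$-dimensional counting process with stationary independent increments, each of whose coordinates is a Poisson process. There $X_i$ denotes the count of process $i$ in unit time. The coordinates may be dependent in both models.

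Let $\theta_i\overset{\text{def}}{=}EX_i$. We want to estimate the multiset $B=\{\theta_1,\ldots,\theta_k\}$, given $k$ and a bound $S\ge\sum_i\theta_i$. Parameters may vanish, so $k$ need only bound the number of processes. With $H_B(x)\overset{\text{def}}{=}|\{i:\theta_i>x\}|$, the sorted $L_1$ distance from $B$ to a multiset $Q$ is
$$|B-Q|=\int_0^\infty|H_B(x)-H_Q(x)|\,dx .$$

We measure dependence by
$$\rho_{il}\overset{\text{def}}{=}\frac{\operatorname{Cov}(X_i,X_l)}{\sqrt{\theta_i\theta_l}},$$
with $\rho_{il}=0$ if $\theta_i\theta_l=0$. This is the correlation coefficient in the Poisson model. In the Bernoulli model it is the correlation coefficient times $\sqrt{(1-\theta_i)(1-\theta_l)}$.

Fix any sequence $r$ with $1=r_1\ge r_2\ge\cdots\ge r_k\ge0$. The matrix $(\rho_{il})$ is *dominated by $r$* if, in every row, the $j$th largest absolute value is at most $r_j$. The minimax risk is
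$$R\overset{\text{def}}{=}\inf_Q\ \sup\ E|B-Q| .$$
The supremum is over all joint laws with $\sum_i\theta_i\le S$ and $(\rho_{il})$ dominated by $r$. The estimator may use the entire record of which process was active when.

**Example 1.** At each instant a news item appears with probability $q\in[1/n,1/2]$. If it does, each user reacts independently with probability $\beta$, and otherwise no one is active. Then $\theta_i=q\beta$ and $\rho_{il}=\beta(1-q)$ for $i\ne l$. However many users there are, $q$ can be learned only to within about $\sqrt{q/n}$. This causes an error of order $k\beta\sqrt{q/n}=\sqrt{kS\beta/n}$, where $S=kq\beta$. □

### B. Estimators for independent processes

The empirical estimator has expected error at most $\sqrt{kS/n}$ under any dependence. For independent processes one can do better. Valiant and Valiant [16] showed that the probability multiset of a distribution on $k$ symbols can be learned from $O(k/\log k)$ independent samples, and [1] transferred this result to concurrent processes.

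Han, Jiao and Weissman [6] found the optimal dependence on the accuracy for distributions. Tian, Kong and Valiant [15] and Vinayak, Kong, Valiant and Kakade [17] studied populations of independent Bernoulli processes. They obtained the optimal errors per process, $1/n$ for $n=O(\log k)$ and $1/\sqrt{n\log k}$ over a polynomial range of larger $n$.

The *profile* is the multiset of nonzero activity counts. The PML estimator outputs the multiset under which the observed profile is most likely. Its competitive guarantees [1], [2], [7] require the true law to belong to the independent model over which the likelihood is maximized.

### C. Earlier work on dependence

Efron [5] expressed the covariance of a histogram of correlated Gaussian variables through powers of their correlations. Our variance calculation has the same structure. Blanchard, Cohen and Kontorovich [3] studied the largest error of the labeled empirical means of correlated Bernoulli processes. Nakul, Muthukumar and Pananjady [11] estimated, for mixing sequences, the total probability of the symbols that appear a given number of times. We know of no earlier result that determines the gain over the empirical multiset under dependence.

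### D. Summary of main results

For $N>0$, let
$$\psi(N)\overset{\text{def}}{=}\max_{j:\,r_j>0}\ \frac{r_j}{\log\Big(e+\dfrac{k}{j\sqrt{1+N/r_j}}\Big)} .\tag{1}$$
Our main result, Theorem 7, is that in the Bernoulli model, for all $n$, $k$, $r$ and $0<S\le k$,
$$R\asymp\min\Big\{S,\sqrt{\frac{kS\gamma}{n}}\Big\},\qquad \gamma=\frac1n+\psi\Big(\frac{nS}k\Big).$$
The Poisson formula has $t$ in place of $n$ and lacks the term $1/n$. Compared with the bound for the empirical estimator, the observation time is thus multiplied by $1/\gamma$.

The table gives special cases, for large $k$, $n\ge\log k$ and $N=nS/k\le k^{0.1}$.

| Assumption | Order of $\gamma$ |
|---|---|
| Processes are uncorrelated | $1/\log k$ |
| Distinct processes have correlation at most $\rho$ in absolute value | $1/\log k+\rho$ |
| $r_j=\rho$ for $2\le j\le k/G$, and $r_j=0$ beyond | $1/\log k+\rho/\log\big(e+G/\sqrt{1+N/\rho}\big)$ |
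| $r_j=\min\{1,\sqrt{k^{0.9}/j}\}$ | $1/\log k$ |
| None | $1$ |

The fourth row covers every joint law under which at most $k^{0.9}$ processes are active at once (Example 8).

Section II proves the upper bound for arbitrary nonnegative observations, using only their first two moments. In the Bernoulli model the estimator depends only on the profile, although the profile is no longer sufficient. A variant attains the same bound with any fixed probability below one without knowing $r$. Section III proves the lower bound.

Section IV treats dependence over time, and shows that $k/\log k$ estimation extends to all uniformly mixing sources at the cost of one factor of the mixing time. Section V shows that correlations too weak to affect the minimax rate can make PML need nearly the square of the optimal observation time.

## II. Estimation guarantees from second moments

Throughout this section, $Y^{(1)},\ldots,Y^{(n)}$ are i.i.d. vectors in $[0,\infty)^k$ with mean $(\theta_1,\ldots,\theta_k)$, where $\sum_i\theta_i\le S$. For a known $v>0$ and a symmetric matrix $(\rho_{il})$ dominated by $r$, we assume
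$$\operatorname{Cov}(Y_i,Y_l)=v\,\rho_{il}\sqrt{\theta_i\theta_l}.\tag{2}$$
Nothing else is assumed about their law. The Bernoulli model has $v=1$. Put
$$T=\frac nv,\quad p=\frac Sk,\quad N=Tp,\quad \gamma=\frac1n+\psi(N),\quad \epsilon(g)=\sqrt{\frac{kSg}{T}} .$$

We replace the indicators in $H_B$ by entire functions and estimate their Taylor expansions without bias. Expansion around a pilot estimate is a known way to reduce bias [8], [14], and unbiased estimation of smooth approximants underlies [6], [10], [18]. The useful feature here is that the statistic is multilinear in the observations, and is almost unchanged if the pilot is replaced by the true parameter. Its fluctuations are then controlled by (2) alone.

Let $K(u)$ be the probability density proportional to $(\sin(u/6)/u)^6$. It is even and entire, and
$$|K(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}(1+|\zeta|)^{-6}.\tag{3}$$
Let $A\ge4$ be an absolute constant, to be chosen in Lemma 4.

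**Definition 2.** For $g\ge1/n$, the estimator $Q_g$ is defined as follows. Let $\delta_0=A\sqrt{g/T}$. If $\delta_0>\sqrt p$, output the empty multiset. Otherwise perform these steps.

1. Put $y_a=4^a\sqrt p$ and $\delta_a=2^a\delta_0$. Call $[0,y_1)$ *range $0$*, and $[y_a,y_{a+1})$ *range $a$* for $a\ge1$. For $y$ in range $a$, let
$$F_y(u^2)=1-\int_{(u-y)/\delta_a}^{(u+y)/\delta_a}K(\zeta)\,d\zeta .$$
The right side is even and entire in $u$, so $F_y$ is entire.

2. In the Bernoulli model, take $L=n$ and pilots $\tilde\theta_i=0$. In general, assume $n\ge28$, take $L=\lfloor n/4\rfloor$, and let $\tilde\theta_i$ be a median of $Y_i^{(L+1)},\ldots,Y_i^{(n)}$.

3. Let $U_{i,s}(z)$ be the average of $\prod_{b\in I}(Y_i^{(b)}-z)$ over the $s$-element sets $I\subseteq\{1,\ldots,L\}$. Put
$$G_{y,i}(z)=\sum_{s=0}^L\frac{F_y^{(s)}(z)}{s!}\,U_{i,s}(z),\qquad \hat H(y^2)=\sum_{i=1}^kG_{y,i}(\tilde\theta_i).$$

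4. Round $\hat H(x)$ to the nearest element $\bar H(x)$ of $\{0,\ldots,k\}$. Output $q_1,\ldots,q_k$, where $q_j$ is the Lebesgue measure of $\{x\ge0:\bar H(x)\ge j\}$. □

In the Bernoulli model, a process that is active $\mu$ times has $U_{i,s}(0)=\binom\mu s/\binom ns$. Hence $Q_g$ is a function of the profile.

The $j$th largest parameter is the measure of $\{x\ge0:H_B(x)\ge j\}$. Summing over $j$ therefore gives
$$|B-Q_g|\le\int|\bar H-H_B|\le2\int|\hat H-H_B| .\tag{4}$$

For $y$ in range $a$, write $\delta=\delta_a$ and $w_y(z)=(1+|\sqrt z-y|/\delta)^{-5}$.

**Lemma 3.** *For $z\ge0$ and $s\ge1$, with $C$ independent of $A$,*
$$|F_y(z)-\mathbf 1\{z>y^2\}|\le Cw_y(z),\qquad \frac{|F_y^{(s)}(z)|}{s!}\le\frac{C^s\,w_y(z)}{\max\{s\delta\sqrt z,\ s^2\delta^2\}^s}.$$

*Proof.* Let $u=\sqrt z$. The first bound follows from the tails of $K$ and $u+y\ge|u-y|$.

For the second, consider the circle around $z$ of radius $\varrho=\max\{s\delta u,s^2\delta^2\}$. Write a point on it as $\zeta^2$ with $\operatorname{Re}\zeta\ge0$. Then $|\zeta-u||\zeta+u|=\varrho$ and $|\zeta+u|\ge\max\{u,|\zeta-u|\}$, so $|\zeta-u|\le s\delta$. Integrating (3) along the segment from $u$ to $\zeta$ gives
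$$|F_y(\zeta^2)-F_y(z)|\le Cs\,e^s(1+s)^6w_y(z)\le C^sw_y(z).$$
Cauchy's estimate completes the proof. □

Let $W(y)=\sum_iw_y(\theta_i)$ and $\kappa=k\sqrt{\gamma/N}$.

**Lemma 4.** *Let $A$ be sufficiently large, $g\ge\gamma$ and $\delta_0\le\sqrt p$. For $y$ in range $a$, we have $\hat H(y^2)-H_B(y^2)=\Delta_1+\Delta_2+\Delta_3$, where $\Delta_1$ is deterministic and*
$$|\Delta_1|\le CW(y),\qquad E|\Delta_2|\le2^{-L}W(y),\qquad E|\Delta_3|\le C\sqrt{\gamma/g}\,\big(W(y)+\kappa e^{-4^a/2}\big).$$

*Proof.* We drop the subscript $y$ and set
$$\Delta_1=\sum_iF(\theta_i)-H_B(y^2),\quad \Delta_2=\sum_i\big(G_i(\tilde\theta_i)-G_i(\theta_i)\big),\quad \Delta_3=\sum_i\big(G_i(\theta_i)-F(\theta_i)\big).$$
Lemma 3 bounds $\Delta_1$.

*Accuracy of the pilot.* Let $V=1+|\tilde\theta_i^{1/2}-\theta_i^{1/2}|/\sqrt v$. We claim that
$$EV^{2L+6}\le C^L.\tag{5}$$
For the Bernoulli pilot, $V\le2$. For the median, $V=1$ almost surely if $\theta_i=0$. Otherwise $V>1+u$ implies $|\tilde\theta_i-\theta_i|>u\sqrt{v\theta_i}$, so at least half of the $n-L\ge2L+7$ pilot observations deviate by this much. Each does so with probability at most $u^{-2}$. Thus $\Pr(V>1+u)\le(2/u)^{2L+7}$ for $u\ge2$, and (5) follows.

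*The term $\Delta_2$.* Since $U_{i,s}'=-sU_{i,s-1}$, the derivative of $G_i$ telescopes:
$$G_i'(z)=\frac{F^{(L+1)}(z)}{L!}\prod_{b=1}^L\big(Y_i^{(b)}-z\big).$$
Condition on the pilot, which is independent of these $L$ observations. Let $z$ lie between $\theta_i$ and $\tilde\theta_i$, and put $\sigma(z)=\sqrt v(\sqrt z+\sqrt v)$. Then
$$E|Y_i^{(b)}-z|\le\sqrt{v\theta_i}+|\theta_i-z|\le3V^2\sigma(z).$$
From $g\ge1/n$ and $L+1\ge n/4$ we get $(L+1)\delta\ge A\sqrt v/4$. Consequently
$$\max\{(L+1)\delta\sqrt z,(L+1)^2\delta^2\}\ge A\sigma(z)/8,\qquad w(z)\le(L+2)^5V^5w(\theta_i).$$
By Lemma 3, the conditional mean of $|G_i'(z)|$ is at most $(C/A)^{L+1}V^{2L+5}w(\theta_i)/\sigma(z)$. The integral of $1/\sigma(z)$ between $\theta_i$ and $\tilde\theta_i$ is at most $2V$. Hence, by (5) and for large $A$,
$$E|G_i(\tilde\theta_i)-G_i(\theta_i)|\le(C/A)^{L+1}w(\theta_i)\le2^{-L}w(\theta_i).$$

*The term $\Delta_3$.* The observations are independent over time, so
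$$E\,U_{i,s}(\theta_i)U_{l,s'}(\theta_l)=\mathbf 1\{s=s'\}\binom Ls^{-1}\operatorname{Cov}(Y_i,Y_l)^s .$$
Write $w_i=w(\theta_i)$. Lemma 3 and $\binom Ls\ge(L/s)^s$ give
$$E\Delta_3^2\le\sum_{i,l}w_iw_l\sum_{s\ge1}\Big(\frac{Cv|\rho_{il}|}{sL\delta^2}\Big)^s\le\sum_{i,l}w_iw_l\Big(\exp\frac{|\rho_{il}|}{2\cdot4^ag}-1\Big).$$
The last step holds for large $A$, because $s^s\ge s!$, $v/L\le8/T$ and $\delta^2=4^aA^2g/T$. We now fix $A$. By convexity,
$$E\Delta_3^2\le\frac\gamma g\sum_{i,l}w_iw_l\Big(\exp\frac{|\rho_{il}|}{2\cdot4^a\gamma}-1\Big).\tag{6}$$

Pairs with $|\rho_{il}|\le2\cdot4^a\gamma$ contribute at most $2W(y)^2$ to the sum. For the others, put $u_j=r_j/\gamma$. By (1),
$$u_j\le\log\big(e+\kappa\sqrt{u_j}/j\big).$$
If $u_j>2$, this implies $j\le C\kappa e^{-3u_j/4}$. Hence at most $C\kappa e^{-3u/4}$ indices have $u_j>u$, for each $u\ge2$. Summing over unit intervals of $u$,
$$m_a\overset{\text{def}}{=}\sum_{j:\,u_j>2\cdot4^a}e^{u_j/2}\le C\kappa e^{-4^a/2}.$$
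By domination and $w_l\le1$, the remaining pairs contribute at most $m_aW(y)$ to the sum in (6). Finally, $\sqrt{2W^2+m_aW}\le2W+m_a$. □

**Theorem 5.** *Under (2), some estimator satisfies*
$$E|B-Q|\le C\min\{S,\epsilon(\gamma)\}.$$
*For each $\eta\in(0,1)$, some estimator that does not depend on $r$ satisfies $|B-Q|\le(C/\eta)\min\{S,\epsilon(\gamma)\}$ with probability at least $1-\eta$. In the Bernoulli model, both depend on the observations only through the profile.*

*Proof.* Replacing an output whose sum exceeds $2S$ by the empty multiset never increases the error, and keeps it at most $3S$. It therefore suffices to prove the bounds with $\epsilon(\gamma)$ in place of the minimum.

If $n<28$, the sample means have expected error at most $\sqrt{kS/T}\le C\epsilon(\gamma)$, which gives both claims. If $\delta_0>\sqrt p$, the error of $Q_g$ is at most $S\le A\epsilon(g)$.

Otherwise we integrate Lemma 4. For use in Section IV, we include the weight $\omega(x)=1+|\log(x/p)|\ge1$. On range $a$ we have $y\,\omega(y^2)\le C(a+1)y_a$. Consider $\int w_y(\theta_i)\,\omega(y^2)\,2y\,dy$.

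- Range $0$ contributes at most $C\delta_0\sqrt p$.
- If $a\ge1$ and $\sqrt{\theta_i}\ge y_a/2$, range $a$ contributes at most $Cay_a\delta_a\le Ca2^{-a}\delta_0\theta_i/\sqrt p$.
- If $a\ge1$ and $\sqrt{\theta_i}<y_a/2$, it contributes at most $Cay_a^2(\delta_a/y_a)^5\le Ca2^{-a}\delta_0\sqrt p$.

Summing over $a$ and $i$,
$$\int W(y)\,\omega(y^2)\,2y\,dy\le C\delta_0\sqrt{kS}\le C\epsilon(g).$$
The terms $\kappa e^{-4^a/2}$ integrate to at most $C\kappa p\sum_a(a+1)16^ae^{-4^a/2}\le C\epsilon(\gamma)$. Taking $g=\gamma$ gives
$$E\int\omega(x)\,|\hat H(x)-H_B(x)|\,dx\le C\epsilon(\gamma),\tag{7}$$
and (4) proves the first claim.

For the second claim we use Lepski's method [9]. Let $\mathcal G$ consist of the numbers $2^b/n$ below $4$, for integers $b\ge0$. It contains some $g^*\in[\gamma,2\gamma)$. Since $\Delta_1$ is deterministic, the bounds above give
$$E\max_{g\in\mathcal G,\,g\ge\gamma}\frac{|B-Q_g|}{\epsilon(g)}\le C+C\sum_{g\in\mathcal G,\,g\ge\gamma}\big(2^{-L}+\sqrt{\gamma/g}\big)\le C_0$$
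for an absolute constant $C_0$. With probability at least $1-\eta$, the maximum is at most $\lambda=C_0/\eta$.

Choose the smallest $\hat g\in\mathcal G$ such that $|Q_{\hat g}-Q_g|\le2\lambda\epsilon(g)$ for all larger $g\in\mathcal G$. On the event just described, $g^*$ meets this condition. Thus $\hat g\le g^*$ and $|B-Q_{\hat g}|\le3\lambda\epsilon(g^*)$. □

## III. The minimax risk for Bernoulli and Poisson multisets

Each term of (1) corresponds to groups of $j$ processes driven by a common hidden process. We first need a lower bound for the hidden processes, which are independent. It uses priors with matching moments, as in [6], [10], [17], [18]. We give the proof because we need it for all parameter values. In the Poisson case of this lemma, $n$ stands for the observation time.

**Lemma 6.** *Let $q>0$, with $q\le1$ in the Bernoulli model, and let $\ell=\log(e+k/\sqrt{1+nq})$. Put $\ell_*=\min\{n,\ell\}$ in the Bernoulli model and $\ell_*=\ell$ in the Poisson model. For $k$ independent processes, there is a prior supported on $\{\sum_i\theta_i\le kq\}$ under which every function-valued estimator $\hat H$ satisfies*
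$$E\int|\hat H-H_B|\ge ck\min\Big\{q,\sqrt{\frac q{n\ell_*}}\Big\}.$$
*In the Bernoulli model the integral may be restricted to $[0,1]$.*

*Proof.* In the Bernoulli model we may assume $q\le1/2$, since halving $q$ changes the bound by a constant factor. Let $L=\lceil2\ell\rceil$, replaced by $n$ in the Bernoulli model if $n$ is smaller. Then $L\le3\ell_*$.

*Two priors on a window.* Fix a window $[b-d,b]$ and an integer $1\le m\le L$. Let $M=4L$ and
$$J(u)=\Big(\frac{\sin(mu/2)}{\sin(u/2)}\Big)^4 .$$
This is a trigonometric polynomial of degree $2m-2$, with maximum $m^4$ and mean $m(2m^2+1)/3$. For $\xi\in\{0,1\}$, draw $u$ with probability proportional to $J(u)$ from the $M$ nodes $\pi j/M$ with $0\le j<2M$ and $j\equiv\xi\pmod 2$. Let $\Pi_\xi$ be the law of $\theta=b-d+d\sin^2(u/2)$.

Each set of nodes integrates trigonometric polynomials of degree below $M$ exactly. Hence $\Pi_0$ and $\Pi_1$ share their first $2L$ moments. The mean of $J(u)\sin^2(u/2)$ is at most $m$, so under both priors
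$$E\sin^2(u/2)\le\frac3{2m^2}.\tag{8}$$

Each node has probability at most $3m/(2M)$, and $0$ and $\pi$ are even nodes. So when $\xi=1$, with probability at least $0.95$ the angle $u$ is at distance at least $1/(40m)$ from all multiples of $\pi$. In that case, the identity $\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)$ shows that
$$\operatorname{dist}(\theta,\operatorname{supp}\Pi_0)\ge\frac{cd}{mL}.\tag{9}$$

Suppose that $nd^2/b\le L/16$, and that $b\le1/2$ in the Bernoulli model. Let $P_\theta$ be the law of the count of one process, and $f_\xi$ its mixture under $\Pi_\xi$. In the two models,
$$\sum_x\frac{P_\theta(x)P_{\theta'}(x)}{P_b(x)}=\Big(1+\frac{(\theta-b)(\theta'-b)}{b(1-b)}\Big)^n\quad\text{or}\quad e^{n(\theta-b)(\theta'-b)/b}.$$
Expanding and using the matched moments,
$$\sum_x\frac{(f_0(x)-f_1(x))^2}{P_b(x)}\le\sum_{s>2L}\frac{(2nd^2/b)^s}{s!}\le16^{-L}.$$
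Thus $f_0$ and $f_1$ are within total variation $4^{-L}/2$. In the Bernoulli model with $L=n$, they are equal.

*Choice of windows.* If $nq\le L$, put all processes in one window, with
$$b=d=\tfrac1{16}\min\{L/n,\ qL^2\},\qquad m=\lceil4\sqrt{d/q}\,\rceil\le L .$$
If $nq>L$, take $m=1$ and $d=\frac18\sqrt{qL/n}$. Spread the processes as evenly as possible over $\lfloor4\sqrt{nq/L}\rfloor$ consecutive windows of length $d$ in $[q/2,q]$.

In both cases the conditions on $b$ and $d$ hold, and
$$\frac d{mL}\ge c\min\Big\{q,\sqrt{\frac q{nL}}\Big\}.$$
When $L=\lceil2\ell\rceil$, a window holds at most $1+e^{L/2}\sqrt{1+L}\le4^L/2$ processes.

Give each window an independent fair bit $\xi$, and draw its parameters independently from $\Pi_\xi$. The two values of any one bit then give data laws within total variation $1/4$. The event $\mathcal E=\{\sum_i\theta_i\le kq\}$ always holds in the second case. In the first, it has probability at least $0.9$ under either bit, by (8) and Markov's inequality.

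*Reduction to testing.* Consider a window with $h\ge1$ processes. In its interior, the other windows add a fixed constant to $H_B$. When $\xi=1$, with probability at least $0.9$ at least half of the $h$ parameters satisfy (9). The function $H_B$ is then at $L_1$ distance at least $D=chd/(mL)$, on this window, from every function possible under $\xi=0$.

Guess $\xi=0$ exactly when $\hat H$ is within $D/2$ of such a function on the window. The two error probabilities sum to at least $3/4$. After removing the three exceptional events, each of probability at most $0.1$, we find that the loss on the window times $\mathbf 1_{\mathcal E}$ has mean at least $cD$. Sum over the windows and condition the prior on $\mathcal E$. □

**Theorem 7.** *For all $k\ge1$ and $1=r_1\ge\cdots\ge r_k\ge0$, the following hold with absolute constants. In the Bernoulli model, for all $n\ge1$ and $0<S\le k$,*
$$R\asymp\min\bigg\{S,\ \sqrt{\frac{kS}n\Big(\frac1n+\psi\Big(\frac{nS}k\Big)\Big)}\bigg\}.$$
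*In the Poisson model, for all $t,S>0$,*
$$R\asymp\min\bigg\{S,\ \sqrt{\frac{kS}t\,\psi\Big(\frac{tS}k\Big)}\bigg\}.$$

*Proof.* The Bernoulli upper bound is Theorem 5. In the Poisson model, split the time into $n$ equal intervals and divide the increments by $t/n$. Then (2) holds with $v=n/t$, so $T=t$. Apply Theorem 5 with $n$ so large that $1/n\le\psi(tS/k)$.

For the lower bound, write $n$ for the observation time in both models, and let $p=S/k$ and $N=np$. Fix $j$ with $r_j>0$, and let $\ell_j$ be the logarithm in the $j$th term of (1). We show that
$$R\ge ck\min\Big\{p,\sqrt{\frac{pr_j}{n\ell_j}}\Big\}.\tag{10}$$

Form $G=\lfloor k/j\rfloor\ge k/(2j)$ groups of $j$ processes, and let the remaining processes be inactive. Each group has a hidden process, whose parameter we call $z$, and the hidden processes are independent. The members of a group will be generated from its hidden process by a known random rule, with mutual correlations between $0$ and $r_j$. The matrix $(\rho_{il})$ is then dominated by $r$. Moreover, any estimator can be simulated from the hidden processes.

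*Case 1: the model is Poisson, or $p\le r_j$.* Each member copies each event of its hidden process independently with probability $r_j$. Its parameter is $r_jz$, and two members have covariance at most $r_j^2z$, as required. Draw the $G$ hidden parameters from the prior of Lemma 6 with $q=p/r_j$. Then $\sum_i\theta_i\le S$, and $H_B(r_jx)/j$ is the counting function of the hidden parameters. Since $nq=N/r_j$,
$$R\ge jr_j\cdot cG\min\Big\{q,\sqrt{\frac q{n\ell_j}}\Big\},$$
which gives (10).

*Case 2: the model is Bernoulli and $p>r_j$.* Let $\beta=\frac12\sqrt{pr_j}$. Place $D=\lfloor\sqrt{p/r_j}\rfloor$ consecutive intervals $[\alpha,\alpha+\beta]$ in $[p/2,p]$, and assign the groups to them as evenly as possible. Given the hidden processes, members act independently. They are active with probability $\alpha+\beta$ when their hidden process is active, and with probability $\alpha$ otherwise. Their parameters are $\alpha+\beta z\le p$, and their correlations are at most $\beta^2/(4\alpha)\le r_j$.

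For each interval, independently use the prior of Lemma 6 with $q=1$. Inside the interval, $H_B$ is a known constant plus $j$ times the rescaled counting function of its hidden parameters. The data from the other intervals are independent of these parameters. Since $D\sqrt{1+n}\ge c\sqrt{1+N/r_j}$, we have
$$\log\Big(e+\frac{\lceil G/D\rceil}{\sqrt{1+n}}\Big)\le C\ell_j .$$
Adding the losses over the intervals gives $R\ge cj\beta G/\sqrt{n\ell_j}$, and hence (10).

Finally, in the Bernoulli model, Lemma 6 with $q=p$ gives $R\ge ck\min\{p,\sqrt p/n\}$. Taking the largest of these lower bounds proves the theorem. □

**Example 8.** Suppose that at most $M$ Bernoulli processes are ever active together. By the Cauchy–Schwarz inequality, $\operatorname{Var}(\sum_ia_iX_i)\le M\sum_ia_i^2\theta_i$. The positive semidefinite matrix $(\rho_{il})$ therefore has norm at most $M$, and $\sum_l\rho_{il}^2\le M\rho_{ii}\le M$. It is thus dominated by $r_j=\min\{1,\sqrt{M/j}\}$.

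Let $1\le M\le k^{0.9}$ and $nS/k\le k^{0.1}$. For $j\le M\log^2k$, the logarithm in (1) is at least $c\log k$. For larger $j$, we have $r_j\le1/\log k$. Hence $\psi\le C/\log k$, and the rate for independent processes is attained. □

## IV. Distribution estimation from dependent samples

Theorem 5 does not need binomial or Poisson counts, so it also applies to bursty sources. Let $Z_1,Z_2,\ldots$ be a stationary sequence on $\{1,\ldots,k\}$ with $\theta_i=\Pr(Z_1=i)$. Let $\phi(s)$ be the supremum of $|\Pr(\mathcal F\mid\mathcal E)-\Pr(\mathcal F)|$ over all $j$, all events $\mathcal E$ of positive probability determined by $Z_1,\ldots,Z_j$, and all events $\mathcal F$ determined by $Z_{j+s},Z_{j+s+1},\ldots$.

For an integer $\tau\ge1$, call the source *$\tau$-mixing* if $\phi(s)\le2^{-\lfloor s/\tau\rfloor}$ for all $s\ge1$. This includes stationary Markov chains and hidden Markov models whose chain has mixing time at most $\tau$.

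**Fact 9.** *([4], [19].) For every function $f$,*
$$|\operatorname{Cov}(f(Z_1),f(Z_{1+s}))|\le2\sqrt{\phi(s)}\,Ef(Z_1)^2 .$$
*The joint law of $m$ blocks separated by gaps of length $b$ is within total variation $m\phi(b)$ of the product of their laws.* □

**Fact 10.** *([6, Theorem 1].) Given $m\ge Ck/\log k$ i.i.d. samples, the minimax expected sorted $L_1$ error for distributions on $k$ symbols is at least $c\sqrt{k/(m\log m)}$.* □

The obvious reduction to the i.i.d. case keeps one sample out of about $\tau\log k$, which cancels the logarithmic gain. The next theorem avoids this loss.

**Theorem 11.** *Let $k$ be sufficiently large, $\tau\ge1$, and $k^{-0.9}\le\epsilon\le c$. The trajectory length needed to estimate $\{\theta_1,\ldots,\theta_k\}$ with expected error at most $\epsilon$, for every $\tau$-mixing source, is*
$$\Theta\Big(\frac{\tau k}{\epsilon^2\log k}\Big).$$
*A length of this order also suffices to estimate the entropy of $Z_1$ with expected absolute error at most $\epsilon$.*

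*Proof.* Let the length be $n=\lceil C_1\tau k/(\epsilon^2\log k)\rceil$, with $C_1$ a large absolute constant. Take $m=\lceil\log k\rceil$ blocks of length $b=\lfloor n/(2m)\rfloor$, separated by gaps of the same length. Let $Y^{(1)},\ldots,Y^{(m)}$ be their empirical distributions.

All outputs can be truncated so that the loss is at most $3+\log k$. Since $b/\tau\ge ck/\log^2k$, Fact 9 shows that treating the blocks as independent changes the expected loss by less than $\epsilon/2$. Fact 9 also gives, for all real $a_i$,
$$\operatorname{Var}\Big(\sum_ia_iY_i\Big)\le\frac{15\tau}b\sum_ia_i^2\theta_i .$$
Hence (2) holds with $v=15\tau/b$ and a matrix of norm at most $1$. Such a matrix is dominated by $r_j=j^{-1/2}$.

Apply Section II with $m$ observations and $S=1$. Here $T\asymp n/\tau$ and $N\le C_1k^{1.8}$. For large $k$, the logarithm in (1) is at least $0.05\log k$ when $j\le\log^2k$, and $r_j\le1/\log k$ otherwise. So $\gamma\le21/\log k$. For large $C_1$, we have $\delta_0\le\sqrt p$, and Theorem 5 gives error at most $\epsilon/2$.

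The entropy equals $\log k-\int(1+\log(kx))H_B(x)\,dx$. Substituting $\hat H$ for $H_B$ gives error at most $\epsilon/2$ by (7).

For the lower bound, consider the chain that draws a fresh symbol with probability $1/\tau$, and otherwise repeats its current symbol. It is $\tau$-mixing. A trajectory of length at most $c_1\tau k/(\epsilon^2\log k)$ can be simulated from $m=\lceil3c_1k/(\epsilon^2\log k)\rceil$ i.i.d. samples, except with probability $e^{-cm}$. An estimator with error $\epsilon$ would thus yield one with error $2\epsilon$ from $m$ samples. If $c_1$ is small, and $\epsilon$ is small enough for Fact 10 to apply, this is a contradiction. □

## V. Failure of PML under weak correlation

We return to the Bernoulli model. Let $Q^{\rm PML}$ maximize the probability of the observed profile over all collections of at most $k$ independent processes, as in [1].

Suppose that $|\rho_{il}|\le\rho\le1/n$ for all $i\ne l$, and $S=k$. By Theorem 7, the minimax error per process is of order $1/n$ as $k\to\infty$, the same as under independence. PML can be much worse. The proof counts the atoms of a likelihood maximizer by Jensen's formula, an idea of Polyanskiy and Wu [12]. It also uses the Grace–Walsh–Szegő theorem.

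**Fact 12.** *(See [13].) If $\Phi(z_1,\ldots,z_n)$ is a symmetric polynomial of degree at most one in each variable, and $z_1,\ldots,z_n$ lie in a closed disc, then $\Phi(z_1,\ldots,z_n)=\Phi(\zeta,\ldots,\zeta)$ for some $\zeta$ in that disc.* □

**Theorem 13.** *Let $n$ be even and sufficiently large, and let $e^{-cn}\le\rho\le1/n$. There are joint laws, one for each $k$, with $0\le\rho_{il}\le\rho$ for all $i\ne l$, such that*
$$\liminf_{k\to\infty}\frac1k\,E|B-Q^{\rm PML}|\ge\frac c{\sqrt{n\log(1/\rho)}} .$$

*Proof.* Put $\ell=\log(1/\rho)$ and $h=\sqrt{\ell/n}$. We may assume $h\le1/44$.

Let $\lfloor k/2\rfloor$ of the processes be independent of everything else, with parameters evenly spaced over $I=[\frac12+3h,\frac12+4h]$. At each instant $j$, draw a fair sign $\xi_j$. Given the signs, the other processes are independently active at instant $j$ with probability $(1+\sqrt\rho\,\xi_j)/2$. They have $\theta_i=1/2$ and mutual correlations $\rho_{il}=\rho/2$.

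Fix the signs. As $k\to\infty$, the empirical distribution $\varphi$ of the $k$ counts converges almost surely to $f=(f_1+f_2)/2$. Here $f_1$ is the conditional law of the count of a dependent process, and $f_2$ is the uniform mixture of the binomial laws $P_\theta$ over $I$.

*The limit of PML.* For a distribution $\nu$ on $[0,1]$, write $f_\nu=\int P_\theta\,d\nu$. Consider $k$ independent processes whose parameters have empirical distribution $\nu$, and let $\mu_i$ be their counts. With $g=\varphi/f_\nu$, the arithmetic–geometric mean inequality gives $E\prod_ig(\mu_i)\le1$. Hence they produce $\varphi$ with probability at most $e^{-k\,\mathrm{KL}(\varphi\|f_\nu)}$.

Conversely, draw $k$ parameters independently from any $\nu$. By the method of types, some resulting multiset produces $\varphi$ with probability at least $(k+1)^{-n-1}e^{-k\,\mathrm{KL}(\varphi\|f_\nu)}$.

It follows that every weak limit point $\hat\nu$ of the empirical distributions of $Q^{\rm PML}$, padded with zeros, minimizes $\mathrm{KL}(f\|f_\nu)$. Put $\hat f=f_{\hat\nu}$. By the first-order conditions, the polynomial
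$$D(\theta)=\sum_{x=0}^n\frac{f(x)}{\hat f(x)}P_\theta(x)-1$$
is nonpositive on $[0,1]$ and vanishes on the support of $\hat\nu$.

*The law $f$ is not a binomial mixture.* Let $P_*=P_{1/2}(n/2)\ge1/\sqrt{2n}$, so that $P_{1/2+u}(n/2)=P_*(1-4u^2)^{n/2}$. The probability of the count $n/2$ is symmetric and multi-affine in the $n$ activity probabilities. With $e_s$ the elementary symmetric polynomials, this gives
$$\frac{f_1(n/2)}{P_*}=\sum_{s=0}^{n/2}(-\rho)^s\binom{n/2}s\binom n{2s}^{-1}e_{2s}(\xi).$$
The term $s=1$ equals $\rho\,\big(n-(\sum_j\xi_j)^2\big)/(2(n-1))$. Over the random signs the terms are orthogonal, and the $s$th has second moment at most $\rho^{2s}$. By the central limit theorem and Chebyshev's inequality, for large $n$ we have
$$f_1(n/2)\ge P_*(1+\rho/5)$$
with probability at least $1/3$. Assume from now on that this holds.

Let $g(x)=\mathbf 1\{x=n/2\}-P_*\mathbf 1\{|x-n/2|\le2nh\}$, and note that $e^{-2nh^2}=\rho^2$. Under every $P_\theta$, the mean of $g$ is at most $2P_*\rho^2$. This follows from Hoeffding's inequality when $|\theta-\frac12|\le h$, and from the formula for $P_\theta(n/2)$ otherwise. Under $f$, the mean of $g$ is at least $P_*(\rho/10-\rho^2/2)$, again by Hoeffding's inequality. Since $|g|\le1$ and $\rho\le1/n$, we get $\|f-\hat f\|_1\ge\rho^2$ for large $n$. Therefore
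$$\sum_xf(x)\Big(\frac{f(x)}{\hat f(x)}-1\Big)\ge\|f-\hat f\|_1^2\ge\rho^4 .$$

The contribution of $f_2$ to the left side is nonpositive, because $D\le0$ on $I$. By Fact 12, the contribution of $f_1$ is $D(\zeta)/2$ for some complex $\zeta$ with $|\zeta-\frac12|\le\sqrt\rho/2\le h$. Hence $|D(\zeta)|\ge\rho^4$.

*Counting atoms.* For complex $z$, put $\theta=|z|/(|z|+|1-z|)$. Then
$$|D(z)+1|\le(|z|+|1-z|)^n\,(D(\theta)+1)\le(|z|+|1-z|)^n .$$
If $|z-\zeta|\le10h$, the right side is at most $(1+3(\operatorname{Im}z)^2)^n\le e^{363\ell}$. By Jensen's formula, $D$ has at most $C\ell$ zeros within $5h$ of $\zeta$. So at most $C\ell$ points of the support of $\hat\nu$ lie in $I$.

A uniform point of $I$ is then at average distance at least $ch/\ell$ from that support. In the limit, half of the true parameters are uniform on $I$. Thus, on an event of probability at least $1/3$,
$$\liminf_{k\to\infty}\frac1k|B-Q^{\rm PML}|\ge\frac{ch}\ell=\frac c{\sqrt{n\ell}} .$$
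Fatou's lemma completes the proof. □

The same proof applies to the mixture maximum likelihood estimator of [17], which minimizes $\mathrm{KL}(\varphi\|f_\nu)$ directly. At $\rho=1/n$, both likelihood estimators have worst-case limiting error $\Omega(1/\sqrt{n\log n})$ per process. The estimator of Definition 2 attains $O(1/n)$ from the same profile.

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Estimating multiple concurrent processes. In *ISIT*, 2012.

[2] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *ICML*, 2017.

[3] M. Blanchard, D. Cohen, and A. Kontorovich. Correlated binomial process. arXiv:2402.07058, 2024.

[4] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

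[5] B. Efron. Correlated $z$-values and the accuracy of large-scale statistical estimates. *Journal of the American Statistical Association*, 105:1042–1055, 2010.

[6] Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018. arXiv:1802.08405.

[7] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *SODA*, 2021.

[8] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

[9] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35:454–466, 1990.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

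[11] M. Nakul, V. Muthukumar, and A. Pananjady. Estimating stationary mass, frequency by frequency. arXiv:2503.12808, 2025.

[12] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[13] Q. I. Rahman and G. Schmeisser. *Analytic Theory of Polynomials*. Oxford University Press, 2002.

[14] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421, 2008.

[15] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

[16] G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[17] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

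[18] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

[19] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.
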